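# Optimal power flow on trees: exponent five is optimal for linear and pure dynamic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvijotham, Chertkov, Van Hentenryck, Vuffray and Misra solve optimal power flow (OPF) on a tree with $n$ buses and bounded data, to constraint tolerance $\epsilon$, in $O(n\epsilon^{-5})$ dynamic programming steps. We prove a matching lower bound for cost-independent linear relaxations and $(\min,+)$ dynamic programs. For every $\delta>0$, all sufficiently small $\epsilon$ and all $n\ge\epsilon^{-\delta}$, there is a tree network of degree three with on/off devices on which any such method with this guarantee has size at least $n\epsilon^{-5+\delta}$. Up to a logarithmic factor, the same holds for cost-independent second-order cone relaxations. The bounds persist if the cost need only be approximated within a factor $\epsilon^{-\gamma}$, where $\gamma>0$ depends on $\delta$. They use no complexity assumption, but they do not bound the running time of arbitrary algorithms. The proof shows that the voltages along three feeders that meet at a junction form an error-correcting code.

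## 1 Introduction

In this paper, we study the price of accuracy in optimal power flow over distribution networks. These networks are usually trees, and they contain discrete devices such as switchable loads and capacitor banks. Deciding feasibility is NP-hard even on trees [18]. Approximation schemes therefore either restrict the data [14] or allow each constraint to be violated by a small amount $\epsilon$.

Two general schemes take the second route. Bienstock and Muñoz [5] construct linear programs (LPs) of size polynomial in $1/\epsilon$. Dvijotham et al. [8] treat the tree as a graphical model and pass messages over an interval discretization. They obtain an $\epsilon$-feasible solution, costing no more than the true optimum, in $O(n\epsilon^{-5})$ local steps.

Their exponent counts the degrees of freedom at a junction of three lines: one voltage and two complex flows. It is not evident that all five must be enumerated together. A message has only $O(\epsilon^{-3})$ entries, the junction equations are linear, and each bus has only a constant number of cost coefficients. Bound tightening, adaptive partitions or a different choice of auxiliary variables might therefore lower the exponent.

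We show that they cannot, as long as they are chosen without looking at the costs. For every $\delta>0$, all small $\epsilon$ and all $n\ge\epsilon^{-\delta}$, Theorem 3 gives a network with the following properties.

- Every cost-independent LP relaxation with the guarantee of [8] has at least $n\epsilon^{-5+\delta}$ inequalities, whatever auxiliary variables it uses. Every pure, that is $(\min,+)$, dynamic program needs as many operations.
- Second-order cone (SOC) constraints save at most a logarithmic factor.
- These bounds survive a multiplicative cost error of $\epsilon^{-\gamma}$, for some $\gamma=\gamma(\delta)>0$, and hence any constant factor.

The closest earlier lower bounds concern more general problems. Bienstock and Muñoz [5] observe that their scheme cannot be made polynomial in $\log(1/\epsilon)$ unless P = NP. Faenza, Muñoz and Pokutta [10] and Aboulker et al. [1] prove bounds on formulation size that are exponential in the treewidth, for certain 0/1 sets. Lower bounds for pure dynamic programs are known for graphs of bounded width [15, 16] and for approximation [13]. None of these results determines the exponent of $1/\epsilon$ for power networks, and we know of no earlier bound that exceeds the size $\epsilon^{-3}$ of a message.

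Our proof uses the connection between LPs and nonnegative rank [6, 24] and the hyperplane separation bound [23]. It follows the strategy of lifting a pseudo-distribution [7, 17] for a parity contradiction [11, 12], and it uses sunflowers in the spirit of [20, 22]. Our contributions relative to that work are as follows.

1. We build a small AC network whose switch settings form an error-correcting code with almost $\epsilon^{-5}$ feasible words.
2. We give a lifting argument for such codes that loses an arbitrarily small amount in the exponent. It tolerates large approximation factors, and its cost terms read only small parts of a word.

Section 2 fixes the model. Section 3 constructs the network, and Section 4 derives the lower bound. Section 5 lists open directions. The longer proofs are in the Appendix.

## 2 Background

We write $\mathbf j=\sqrt{-1}$, $[K]=\{1,\dots,K\}$ and $a_+=\max(a,0)$.

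### 2.1 AC Power Flow over a Tree Network

The buses are $0,\dots,n$, and the root is $0$. Bus $i$ has squared voltage magnitude $v_i$, complex injection $s_i$ and children $\mathrm{Ch}(i)$. It sends power $S_i=P_i+\mathbf jQ_i$ to its parent over a line of impedance $z_i$. With $\ell_k=|S_k|^2/v_k$, the branch flow equations [3] are

$$S_i=s_i+\sum_{k\in \mathrm{Ch}(i)}(S_k-z_k\ell_k),\qquad v_i=v_k-2\,\mathrm{Re}(\bar z_kS_k)+|z_k|^2\ell_k\quad(k\in \mathrm{Ch}(i)).\tag{1}$$

At the root, $v_0=1$ and $S_0=0$. A line of zero impedance is called a *tie*. Ties are also used in [8], to reduce the degree to three.

### 2.2 OPF with Switching Costs

Each of $v_i,P_i,Q_i$ is confined to an interval, and $s_i$ is confined to an injection set. We use the boundedness assumption of [8].

**Assumption 1.** There is a constant $M$ such that all these intervals lie in $[-M,M]$, all lower voltage limits are at least $1/M$, and $|z_i|\le M$. Each injection set is a union of at most $M$ boxes with sides at most $1/M$.

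A *switch* is a bus $k$ whose injection set is $\{0,s_k^{\rm on}\}$. A *setting* is a 0/1 vector $x$ indexed by the switches. It is *feasible* if all constraints can be met with $s_k=x_ks_k^{\rm on}$. It is *$\epsilon$-feasible* if they can be met with error at most $\epsilon$ in each real equation and bound.

For a cost vector $c\ge0$, let $\mathrm{OPT}(c)$ and $\mathrm{OPT}_\epsilon(c)$ be the minima of $c\cdot x$ over feasible and $\epsilon$-feasible settings. These costs are a special case of the piecewise-linear costs in [8].

### 2.3 Relaxations and Pure Dynamic Programs

The objects below may depend arbitrarily on the constraints and on $\epsilon$, but not on $c$. The time needed to construct them is not counted.

**Definition 1.** An *LP relaxation* of size $\sigma$ is a set $\mathcal Q$ that contains all feasible settings and is an affine image of a polyhedron defined by $\sigma$ inequalities and any number of equations. An *SOC relaxation* may also use second-order cone constraints, each counted by its dimension. A relaxation is *$(\epsilon,\rho)$-accurate* if

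$$\inf_{x\in\mathcal Q}c\cdot x\ge \mathrm{OPT}_\epsilon(c)/\rho\qquad\text{for all }c\ge0 .$$

**Definition 2.** A *pure dynamic program* is a straight-line program whose inputs are the $c_k$ and real constants. Each operation is a minimum of two values, a sum of two values, or multiplication by a positive constant. The program is *$(\epsilon,\rho)$-accurate* if its output lies between $\mathrm{OPT}_\epsilon(c)/\rho$ and $\mathrm{OPT}(c)$ for all $c\ge0$.

The guarantee of [8] corresponds to $\rho=1$. The next lemma is standard [13, 21].

**Lemma 1.** An $(\epsilon,\rho)$-accurate pure dynamic program with $\sigma$ minimum operations yields an $(\epsilon,\rho)$-accurate LP relaxation of size at most $2\sigma+n$.

*Proof.* See Appendix A.1.

In this language, the upper bound of [8] reads as follows.

**Proposition 1.** Fix $M$. For all sufficiently small $\epsilon$, every feasible network of maximum degree three satisfying Assumption 1 has an $(\epsilon,1)$-accurate pure dynamic program with $O(n\epsilon^{-5})$ operations. Hence it has an $(\epsilon,1)$-accurate LP relaxation of size $O(n\epsilon^{-5})$.

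*Proof.* See Appendix A.2.

## 3 OPF as a Linear Code

### 3.1 Voltages around a Junction

Let three paths, called *arms*, meet at a junction of squared voltage $v$. Arm $h$ has buses $(h,1),\dots,(h,13)$, and only the last of them injects power. The total impedance between the junction and bus $(h,a)$ is

$$Z_a=(a+\mathbf ja^2)/200 .$$

Let $S^h=P^h+\mathbf jQ^h$ be the power arriving at the junction from arm $h$, with $S^1+S^2+S^3=0$. Every line satisfies the identity

$$|S_k-z_k\ell_k|^2=\ell_k\big(v_k-2\,\mathrm{Re}(\bar z_kS_k)+|z_k|^2\ell_k\big).\tag{2}$$

Hence all lines of arm $h$ share the value $\ell^h=|S^h|^2/v$. Equations (1) then say that bus $(h,a)$ sends power $S^h+Z_a\ell^h$ and has squared voltage

$$w_{h,a}=v+2\,\mathrm{Re}(\bar Z_aS^h)+|Z_a|^2\ell^h=v+a\frac{P^h}{100}+a^2\frac{Q^h}{100}+(a^2+a^4)\frac{\ell^h}{200^2}.\tag{3}$$

Thus $w=G\zeta$ for a fixed integer $39\times8$ matrix $G$, where

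$$\zeta=\Big(v,\ \tfrac{P^1}{100},\tfrac{Q^1}{100},\tfrac{P^2}{100},\tfrac{Q^2}{100},\ \tfrac{\ell^1}{200^2},\tfrac{\ell^2}{200^2},\tfrac{\ell^3}{200^2}\Big).$$

For a prime $p>46$, let $\mathcal C=\{G\zeta:\zeta\in\mathbb F_p^8\}$. Let $\mathcal C_0$ be the subcode given by $\zeta_1=\dots=\zeta_5=0$.

**Lemma 2.** The matrix $G$ has rank 8 over $\mathbb F_p$. Every word of $\mathcal C\setminus\mathcal C_0$ is nonzero in more than half of its 39 coordinates.

*Proof.* At four distinct points $a_1,\dots,a_4\in[13]$, the functions $1,a,a^2,a^2+a^4$ have determinant $\pm(a_1+\dots+a_4)\prod_{i<i'}(a_i-a_{i'})$. This is nonzero modulo $p$. So an arm whose four coefficients in (3) are not all zero has at least 10 nonzero entries, which gives the rank.

If $\zeta_1\neq0$, all three arms are of this kind. If $(\zeta_2,\dots,\zeta_5)\ne0$, at least two are, because the three flows sum to zero. In both cases at least 20 entries are nonzero. ∎

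**Definition 3.** Fix integers $K\ge3$ and $b\ge1$. An *array* $\omega$ is a matrix with $Kb$ columns, all in $\mathcal C$. We cut it into blocks $\omega_1,\dots,\omega_K$ of $b$ columns each, and write $\omega_{i,r}$ for row $i$ of $\omega_r$.

A set of arrays is *separated* if the difference of any two distinct members has a column outside $\mathcal C_0$. A *local cost* is a function

$$f(\omega)=\sum_i\sum_{r<r'}f_{i,r,r'}(\omega_{i,r},\omega_{i,r'}),\qquad f_{i,r,r'}\ge0 .$$

The rows of our arrays will encode the base-$p$ digits of the 39 voltages.

### 3.2 Reading Voltages with Switches

Fix an integer matrix $H$ whose real kernel is the range of $G$. Fix an integer matrix $\Pi$ such that $\Pi G\zeta$ is a fixed positive integer multiple of $(\zeta_1,\dots,\zeta_5)$. Let the integer $\Lambda\ge2$ bound the $\ell_1$-norms of the rows of $H$ and $\Pi$. These choices do not depend on $p$ or $K$.

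Given $K$, take a prime $p\ge\Lambda^{39K}$ large enough that $H$ keeps its rank modulo $p$. Then $\mathcal C=\ker H$ over $\mathbb F_p$, and $\Pi$ vanishes on $\mathcal C_0$.

From now on $b\to\infty$, and hidden constants may depend on $K$ and $p$. Put

$$N=p^b,\qquad \eta=N^{-K},\qquad D=\lfloor (p-1)/\Lambda\rfloor,$$

$$\mathrm{val}(y)=\sum_{e=1}^{Kb}y_ep^{-e}\qquad\big(y\in\{0,\dots,D\}^{Kb}\big).$$

The numbers $\mathrm{val}(y)$ are distinct multiples of $\eta$ in $[0,1)$. Each arm bus $i$ has an offset $\tau_i\in[0,2]$, chosen below.

Unless stated otherwise, a bus has injection $0$, limits $v\in[1,1.1]$ and $P,Q\in[-2,2]$, and a tie to its parent.

A *meter* for arm bus $i$ and blocks $r<r'$ is a path. Listed from the leaf upward, its buses are:

1. A leaf with $v=1$, injection in $\mathbf j[0,\frac12]$, and a line of impedance $1$ to its parent.
2. A bus with injection in $\mathbf j[-\frac12,0]$ and with $Q$ fixed at $0$.
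3. For each digit position $e$ outside blocks $r,r'$, a group of $D$ switches with $s^{\rm on}=p^{-e}$.
4. For each assignment of digits $y_e\in\{0,\dots,D\}$ to the positions in blocks $r,r'$, a switch with $s^{\rm on}=\sum_e y_ep^{-e}+\mathbf j$. These switches are called *selectors*.
5. A bus with injection in $\tau_i-1-\mathbf j+[0,\eta/(4\Lambda)]$ and with $S$ fixed at $0$.

A *unit* consists of the following parts.

- Its top bus has $v=1$, $S=0$ and injection in $[-\frac12,0]$.
- The child of the top bus has injection in $[0,\frac12]$ and a line of impedance $1$.
- Below this child is the junction, split into two buses joined by a tie. The upper bus has $S$ fixed at $0$ and carries arm 1. The lower bus carries arms 2 and 3.
- The line above bus $(h,a)$ has impedance $Z_a-Z_{a-1}$, where $Z_0=0$. Bus $(h,13)$ has injection in $[-\frac14,\frac14]+\mathbf j[-\frac14,\frac14]$.
- From each arm bus $i$ hangs a path of $\binom K2$ buses. Each of them carries one meter, so that $i$ has a meter for every pair $r<r'$.

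A unit has $O(N^2)$ buses and maximum degree three. It satisfies Assumption 1 with $M=2$. Feasibility for a unit refers to the constraints that involve only its own buses.

**Theorem 1.** For all large $b$, there are offsets $\tau_i$ and a separated set $\mathcal W$ of $\Omega(N^{5K-1})$ arrays such that the following hold whenever $\epsilon\le N^{-K-3}$.

1. Every $\epsilon$-feasible setting $x$ of the unit determines an array $\omega(x)$. Every array in $\mathcal W$ comes from an exactly feasible setting.
2. For every local cost $f$, there is $c\ge0$ with $c\cdot x=f(\omega(x))$ for all $\epsilon$-feasible $x$.

*Proof.* **Meters.** Consider first an exactly feasible point. If the leaf of a meter injects $\mathbf jQ$, then (1) gives $w_i=1+Q^2$, and the power received by its parent is $1-w_i+\mathbf jQ$. The second bus removes the reactive part. Reactive balance then forces exactly one selector to be on.

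This selector and the numbers of switches that are on in the groups define a digit vector $y$. Active balance says that

$$w_i-\tau_i-\mathrm{val}(y)\in[0,\eta/(4\Lambda)].\tag{4}$$

Conversely, suppose $w_i\in[1,1.1]$ and $y$ satisfy (4). Then $Q=\sqrt{w_i-1}$ gives a solution of the meter within all its limits.

At an $\epsilon$-feasible point, the same linear relations hold with total error $O(N^2\epsilon)=o(\eta)$. So exactly one selector is on, and (4) holds up to $o(\eta)$. In particular, all meters of bus $i$ show the same $y$. These vectors are the rows of an integer matrix $Y=Y(x)$.

**Arrays.** At an $\epsilon$-feasible point, the paths that carry the meters feed $O(\epsilon)$ into the arms. By (2), the values of $\ell$ along an arm agree up to $O(\epsilon)$. Hence (3) and $\sum_hS^h=0$ hold up to $O(\epsilon)$, and so $Hw=O(\epsilon)$.

Take two such points, with digit matrices $Y$ and $Y'$, and let $Y_e$ denote column $e$. By (4),

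$$\Big\|\sum_ep^{-e}H(Y_e-Y'_e)\Big\|_\infty\le\eta/4+o(\eta).$$

The entries of this vector are multiples of $\eta$, so they vanish. The entries of $H(Y_e-Y_e')$ are integers of absolute value at most $\Lambda D<p$. In each row the last nonzero one would have to be divisible by $p$. Therefore $H(Y-Y')=0$.

Fix the digit matrix $Y^0$ of one feasible point; we show next that such points exist. Then $\omega(x)=Y(x)-Y^0 \bmod p$ is an array.

**Counting.** Let $v\in[1.04,1.06]$ and $P^1,Q^1,P^2,Q^2\in[0,0.005]$, with $(\zeta_1,\dots,\zeta_5)\in\eta\mathbb Z^5$. There are $\Omega(N^{5K})$ such grid points. Since $|S^h|\le0.015$ and $|Z_a|<1$, each gives an exact solution on the arms with all $w_i\in[1,1.1]$. It extends to the top of the unit: the top bus injects $1-\sqrt v$ and its child injects $v-\sqrt v$.

Choose the $\tau_i$ independently and uniformly from $[0,2]$. For a given grid point and a given $i$, condition (4) holds for some $y$ with probability

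$$(D+1)^{Kb}\,\frac{\eta}{8\Lambda}\ \ge\ \frac{\Lambda^{-Kb}}{8\Lambda}.$$

It holds for all 39 buses with probability $\Omega(\Lambda^{-39Kb})=\Omega(1/N)$. So for some offsets, $\Omega(N^{5K-1})$ grid points extend to feasible points of the unit. Let $\mathcal W$ consist of their arrays.

Suppose the arrays of two of these grid points differ only by columns of $\mathcal C_0$. Then $\Pi(Y-Y')\equiv0\pmod p$. Its entries have absolute value less than $p$, so $\Pi(Y-Y')=0$. By (4), $\|\Pi(w-w')\|_\infty\le\eta/4$, and the two grid points coincide. Thus $\mathcal W$ is separated and has the stated size.

**Costs.** In the meter for $(i,r,r')$, give the selector for the digits $(y,y')$ the cost $f_{i,r,r'}(y-Y^0_{i,r},\,y'-Y^0_{i,r'})$. Give all other switches cost zero. ∎

## 4 Lower Bound based on Random Local Costs

### 4.1 Costs that Hide a Contradiction

We construct random local costs that are at least 1 on every array. Under a suitable signed weight $\mu$, however, they appear to be almost zero. The weight is nearly nonnegative when summed over any fixed set of arrays, so a small relaxation cannot tell it from a true distribution.

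**Theorem 2.** Fix a prime $p$, integers $m\ge2$ and $K\ge3$, and linear codes $\mathcal C_0\subsetneq\mathcal C\subseteq\mathbb F_p^m$. Suppose that every word of $\mathcal C\setminus\mathcal C_0$ has more than $m/2$ nonzero entries. Then there are constants $A\ge1$ and $\gamma_0>0$ with the following property.

For all large $b$, with $N=p^b$, and for every separated set $\mathcal W$, there is a random pair $(f,\mu)$ with finitely many outcomes. Here $f$ is a local cost, $\mu:\mathcal W\to[-1,1]$, and:

1. $1\le f(\omega)\le A$ for every array $\omega$.
2. $\mathbb E\big[\mu(\omega)\,(f(\omega)-N^{-\gamma_0})\big]\le-1/N$ for every $\omega\in\mathcal W$.
3. $\mathbb E\big(-\sum_{\omega\in T}\mu(\omega)\big)_+\le N$ for every $T\subseteq\mathcal W$.

*Proof.* See Appendix A.3.

### 4.2 Combining Many Units

The factor $n$ will come from using many units. Formulation size need not be additive over independent systems [19], so this step needs its own argument. Recall that the *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

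**Lemma 3.** Let $(\tilde f,\mu)$ be a random pair of functions on a finite set $\mathcal W$, with finitely many outcomes, $0\le\tilde f\le1$ and $|\mu|\le1$. Let $\kappa>0$ and $0<\beta\le\kappa^2/16$, and suppose that

$$\mathbb E\sum_{\omega\in\mathcal W}\mu(\omega)\tilde f(\omega)\le-\kappa|\mathcal W|,\qquad \mathbb E\Big(-\sum_{\omega\in T}\mu(\omega)\Big)_+\le\beta|\mathcal W|\quad\text{for all }T\subseteq\mathcal W .$$

Form the matrix with a row for each outcome and each $l\in[g]$, a column for each $(\omega^1,\dots,\omega^g)\in\mathcal W^g$, and entries $\tilde f(\omega^l)$. Its nonnegative rank is at least

$$\frac{g\kappa^3}{128\,\beta\ln(1/\beta)} .$$

*Proof.* See Appendix A.4.

### 4.3 The Main Theorem

**Theorem 3 (Optimality of the exponent).** For every $\delta\in(0,1)$ there are $\gamma,\epsilon_0>0$ with the following property. For all $0<\epsilon<\epsilon_0$ and $n\ge\epsilon^{-\delta}$, there is a feasible tree network on buses $0,\dots,n$ for which:

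1. *Linear programs:* every $(\epsilon,\epsilon^{-\gamma})$-accurate LP relaxation has size at least $n\epsilon^{-5+\delta}$.
2. *Dynamic programs:* every $(\epsilon,\epsilon^{-\gamma})$-accurate pure dynamic program has at least $n\epsilon^{-5+\delta}$ minimum operations.
3. *Cone programs:* the size $\sigma$ of every $(\epsilon,\epsilon^{-\gamma})$-accurate SOC relaxation satisfies $\sigma\log\sigma\ge n\epsilon^{-5+\delta}$.

The network has maximum degree three and satisfies Assumption 1 with $M=2$. Its resistances and reactances are nonnegative, and its squared voltage limits lie in $[1,1.1]$.

*Proof.* See Appendix A.5.

Together with Proposition 1, this shows that the worst-case exponent of $1/\epsilon$ is exactly five in all three models.

**Remark 1.** For switching costs, the intervals computed by the bound propagation routine of [8] depend only on the constraints. Consider any version of that algorithm in which partitioning, tightening and pruning also use only the constraints, and costs enter only through sums and minima of table entries. Such a version is a pure dynamic program, so part 2 applies to it.

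**Remark 2.** Theorem 3 does not cover algorithms that branch on the costs or process them algebraically. This restriction matters. For each voltage cell, the junction update is a $(\min,+)$-convolution of length $O(\epsilon^{-2})$. For polynomially bounded integers, such convolutions now have truly subquadratic algorithms [2], which are not pure dynamic programs.

## 5 Conclusions

The $O(n\epsilon^{-5})$ bound for OPF on trees cannot be improved by any power of $1/\epsilon$ using cost-independent LP relaxations, SOC relaxations or pure dynamic programs. Three directions remain.

(1) *Semidefinite relaxations.* The proof uses nonnegative rank and does not extend to large semidefinite blocks.

(2) *Cost-dependent methods.* Branch-and-bound, cutting planes and bound tightening with an objective cutoff lie outside our models.

(3) *Restricted networks.* The hard networks depend on $\epsilon$, and they use ties, voltage-regulated buses and flows fixed at zero. Excluding some of these features might lower the exponent.

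## References

1. Aboulker, P., Fiorini, S., Huynh, T., Macchia, M., Seif, J.: Extension complexity of the correlation polytope. Oper. Res. Lett. 47 (2019)
2. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783
3. Baran, M.E., Wu, F.F.: Optimal capacitor placement on radial distribution systems. IEEE Trans. Power Delivery 4 (1989)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. 26 (2001)
5. Bienstock, D., Muñoz, G.: LP formulations for mixed-integer polynomial optimization problems. arXiv:1501.00288
6. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. 40 (2015)
7. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM 63 (2016)
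8. Dvijotham, K., Chertkov, M., Van Hentenryck, P., Vuffray, M., Misra, S.: Graphical models for optimal power flow. arXiv:1606.06512
9. Erdős, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. 35 (1960)
10. Faenza, Y., Muñoz, G., Pokutta, S.: New limits of treewidth-based tractability in optimization. arXiv:1807.02551
11. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM J. Comput. 47 (2018)
12. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. 259 (2001)
13. Jukna, S., Seiwert, H.: Approximation limitations of pure dynamic programming. arXiv:2012.12831
14. Khonji, M., Chau, S.C.-K., Elbassioni, K.: Combinatorial optimization of AC optimal power flow with discrete demands in radial networks. arXiv:1709.08431
15. Kluk, K., Nederlof, J.: Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121
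16. Korhonen, T.: Lower bounds on dynamic programming for maximum weight independent set. arXiv:2102.06901
17. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. STOC (2017)
18. Lehmann, K., Grastien, A., Van Hentenryck, P.: AC-feasibility on tree networks is NP-hard. IEEE Trans. Power Systems 31 (2016)
19. Liu, M.: Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631
20. Lovett, S., Meka, R., Mertz, I., Pitassi, T., Zhang, J.: Lifting with sunflowers. ITCS (2022)
21. Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Oper. Res. 38 (1990)
22. Razborov, A.A.: Lower bounds on the monotone complexity of some Boolean functions. Dokl. Akad. Nauk SSSR 281 (1985)
23. Rothvoß, T.: The matching polytope has exponential extension complexity. J. ACM 64 (2017)
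24. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. 43 (1991)

## A Appendix

### A.1 Proof of Lemma 1

Replace $c$ by $\lambda c$, divide the output by $\lambda$, and let $\lambda\to\infty$. This sets all constant inputs to zero and preserves accuracy.

Introduce a flow variable on each wire. The demand of a node is the total flow on the wires that read it, plus one if it is the output. Impose the following constraints.

- At a sum, both argument wires carry the demand.
- At a multiplication by $a$, the argument wire carries $a$ times the demand.
- At a minimum, the two argument wires carry nonnegative flows that add up to the demand.

This uses $2\sigma$ inequalities, and all flows are nonnegative. Let $d_k$ be the demand of input $c_k$. Expanding the nodes in order from the output shows that $c\cdot d$ is at least the output value. Equality holds when each minimum sends its whole demand to a smaller argument.

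Add the inequalities $x_k\ge d_k$, and let $\mathcal Q$ be the projection onto $x$. It is an upward closed polyhedron, and for $c\ge0$ the minimum of $c\cdot x$ over $\mathcal Q$ equals the output. A feasible setting outside $\mathcal Q$ would be separated from it by some $c\ge0$. The output would then exceed $\mathrm{OPT}(c)$, a contradiction. ∎

### A.2 Proof of Proposition 1

Partition the ranges of the voltages and flows into grid cells of side $\epsilon'$, a small constant multiple of $\epsilon$. Identify each cell with its lower corner. Working upward from the leaves, compute a table $F_i$ indexed by cells of $(v_i,S_i)$ in three steps. Entries that are minima over empty sets are omitted.

*Lines.* For each child $k$, consider the map from $(v_k,S_k)$ to the parent's voltage and the received power. Let $F_k'$ at a cell be the minimum of $F_k$ over the cells that contain a point which obeys the limits and maps into it. The map is Lipschitz within the limits, so this takes $O(\epsilon^{-3})$ operations.

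*Merging.* For each voltage cell, combine the tables $F'_k$ by adding flow corners, adding values and keeping minima. This takes $O(\epsilon^{-5})$ operations. At a leaf, the merged table has value zero at flow zero for each voltage cell.

*Injection.* For each cell $(v,S)$ that meets the limits, minimize the merged value at $(v,S')$ plus the cost of an injection box. The minimum is over all $S'$ and all boxes within $4\epsilon'$ of $S-S'$ in each coordinate. This also takes $O(\epsilon^{-5})$ operations.

The output is $F_0$ at the cell of $(1,0)$. Rounding a feasible point shows that it is at most $\mathrm{OPT}(c)$. Conversely, trace back the minimizers and choose at each bus the point used in its line step. All constraints then hold up to $O(\epsilon')$, so the output is at least $\mathrm{OPT}_\epsilon(c)$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal T=(\mathcal C\setminus\mathcal C_0)\times[K]$, $J=|\mathcal T|\ge3$ and $I=Kp^m$. Put

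$$\alpha=\frac1{2m(J+1)I},\qquad k=\lfloor\alpha b\rfloor,\qquad q=p^k,\qquad\theta=q^{-1/(8m)},\qquad\gamma_0=\frac{\alpha}{16m}.$$

Then $\theta=\Theta(N^{-2\gamma_0})$.

Let $\Xi\subseteq\mathbb F_p^k$ be a maximal set of row vectors in which any $m$ or fewer are linearly independent. By maximality, every vector is a combination of at most $m-1$ members. So $(p|\Xi|)^{m-1}\ge q$, and $|\Xi|\ge q^{1/m}$ for large $b$.

**Step 1: a parity contradiction.** Fix $t_0\in\mathcal T$. A *label* for $t\in\mathcal T$ is a vector $u_t\in\mathbb F_2^{\mathcal T\setminus\{t\}}$ whose coordinates sum to 1 if $t=t_0$ and to 0 otherwise. For an edge $e=\{t,t'\}$ of the complete graph on $\mathcal T$, put $\chi_e(u)=(-1)^{u_{t,t'}+u_{t',t}}$. The product of all the $\chi_e$ is $-1$, so no choice of labels makes them all equal to 1.

For an edge set $E$, let $\chi_E=\prod_{e\in E}\chi_e$. Let $\varphi$ be the sum of $\chi_E$ over all $E$ that leave some vertex uncovered. Then $|\varphi|\le\Phi:=2^{J^2}$.

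Averaging over $u_t$ annihilates $\chi_E$ unless $E$ contains none or all of the edges at $t$. Hence, for independent uniform labels, $\mathbb E\chi_E=0$ unless $E$ is empty or complete. This gives

$$\mathbb E\varphi=1,\qquad \mathbb E[\varphi\,(1-\chi_e)]=0,\qquad \mathbb E_{u_t}\varphi=\prod_{e\not\ni t}(1+\chi_e)\ge0.\tag{5}$$

For the second identity, note that $\{e\}$ leaves a vertex uncovered and its complement does not. For the third, note that a set containing all edges at $t$ covers every vertex.

**Step 2: the cost.** For each $t=(d,r)\in\mathcal T$, choose the following uniformly and independently:

- a matrix $L_t\in\mathbb F_p^{b\times k}$;
- a matrix $B_t\in\mathcal C^k$, that is, an $m\times k$ matrix with columns in $\mathcal C$;
- a label $\lambda_t(\xi)$ for $t$, for every $\xi\in\Xi$.

Put $X_t(\omega)=\omega_rL_t+B_t\in\mathcal C^k$ and $X=(X_t)_{t\in\mathcal T}$. Let $f(\omega)$ count the following violations, over all rows $i$.

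(a) For $t=(d,r)$: row $i$ of $X_t$ is not in $d_i\Xi$.

(b) For an unordered pair of distinct $t=(d,r)$ and $t'=(d',r')$ with $d_id_i'\ne0$: row $i$ of $X_t$ is $d_i\xi$ and row $i$ of $X_{t'}$ is $d_i'\xi'$, with $\xi,\xi'\in\Xi$, but $\lambda_t(\xi)_{t'}\ne\lambda_{t'}(\xi')_t$.

Each violation depends on at most two blocks of one row of $\omega$. So $f$ is a local cost, and $f\le A:=mJ^2$.

Suppose that $f(\omega)=0$ for some array, and fix $t=(d,r)$. As there is no violation of type (a), we can write $X_t=\sum_\xi d^\xi\xi$, where $d^\xi$ is the restriction of $d$ to the rows that show $\xi$. At most $m$ vectors $\xi$ occur, so they are linearly independent. Each $d^\xi$ is therefore a linear combination of the columns of $X_t$, and lies in $\mathcal C$.

The $d^\xi$ sum to $d\notin\mathcal C_0$, so one of them lies outside $\mathcal C_0$. Thus some $\xi_t$ is shown by more than $m/2$ rows with $d_i\neq0$. Any two such majorities share a row. As there is no violation of type (b), the labels $\lambda_t(\xi_t)$ make every $\chi_e$ equal to 1. This is impossible, which proves part 1.

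**Step 3: the weight.** Call a point $X\in\prod_t\mathcal C^k$ *valid* if for every $t=(d,r)$ we have $X_t=d\,\xi_t$ with $\xi_t\in\Xi$. For each $\omega$, the point $X(\omega)$ is uniform. So it is valid with a probability $\pi$ that does not depend on $\omega$, and $\pi\ge q^{-mJ}\ge N^{-1/2}$.

Define $\mu_0(\omega)=\varphi\big((\lambda_t(\xi_t))_t\big)$ if $X(\omega)$ is valid, and $\mu_0(\omega)=0$ otherwise. At a valid point, $f$ is a fixed linear combination of the functions $1-\chi_e$. By (5),

$$\mathbb E\mu_0(\omega)=\pi,\qquad\mathbb E[\mu_0(\omega)f(\omega)]=0 .$$

For each tuple $\Delta=(\Delta_1,\dots,\Delta_K)$ of subspaces of $\mathcal C$, let $\mathcal H_\Delta=\prod_{(d,r)\in\mathcal T}\Delta_r^k$. Let $\pi_\Delta(\omega)$ be the fraction of valid points in the coset $X(\omega)+\mathcal H_\Delta$. Then $\mathbb E\pi_\Delta(\omega)=\pi$. The number $A_1$ of tuples is a constant. Set

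$$\mu=\frac{\mu_0+\theta\sum_\Delta\pi_\Delta}{\Phi+A_1}.$$

Then $|\mu|\le1$, and for large $b$,

$$\mathbb E\big[\mu(\omega)(f(\omega)-N^{-\gamma_0})\big]\le\frac{\pi\,(\theta AA_1-N^{-\gamma_0})}{\Phi+A_1}\le-\frac1N .$$

This proves part 2.

**Step 4: sunflowers.** Let $R=Kq^{m(J+1)}$. Call a set of $R$ arrays a *sunflower* if each of the $I$ maps $\omega\mapsto\psi^{\mathsf T}\omega_r$, for $\psi\in\mathbb F_p^m$ and $r\in[K]$, is either constant or injective on it.

The Erdős–Rado lemma [9] states that any family of more than $I!\,(R-1)^I$ sets of size $I$ contains $R$ sets whose pairwise intersections all coincide. Apply it repeatedly to the sets $\{(\psi,r,\psi^{\mathsf T}\omega_r)\}_{\psi,r}$ for $\omega\in T$. This partitions $T$ into sunflowers and a remainder of size at most $I!\,R^I=O(N^{1/2})$. The partition does not depend on the random choices.

We will show that every sunflower $\Sigma\subseteq\mathcal W$ satisfies

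$$\Pr\Big[\sum_{\omega\in\Sigma}\mu(\omega)<0\Big]\le p^{-mKb}.\tag{6}$$

Since $|T|\le p^{mKb}$ and $|\mu|\le1$, the expectation in part 3 is then at most $O(N^{1/2})+1\le N$.

Fix $\Sigma$ and $\omega^0\in\Sigma$. Let $\Delta_r$ be the span of the columns of all the matrices $\omega_r-\omega^0_r$ with $\omega\in\Sigma$, and write $\mathcal H=\mathcal H_\Delta$. We record three facts.

- If $\psi$ is not orthogonal to $\Delta_r$, then $\psi^{\mathsf T}\omega_r$ is injective on $\Sigma$.
- The points $X(\omega)$ with $\omega\in\Sigma$ lie in one coset of $\mathcal H$. So $\pi_\Delta$ takes a single value $\pi^*$ on $\Sigma$.
- Because $\mathcal W$ is separated, there is $t^*=(d^*,r^*)\in\mathcal T$ with $d^*\in\Delta_{r^*}$.

**Step 5: the image of a sunflower is spread out.** For $a\in\mathcal H$, let $\nu(a)$ be the fraction of $\omega\in\Sigma$ with $X(\omega)-X(\omega^0)=a$. We claim that

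$$\mathbb E\,\nu(a)^k\le(2/|\mathcal H|)^k.\tag{7}$$

Draw $\omega^1,\dots,\omega^k$ independently and uniformly from $\Sigma$, and put $y^j=\omega^j-\omega^0$. The left side of (7) is the probability that $X(\omega^j)-X(\omega^0)=a$ for all $j$.

At step $j$, let $V_r$ be the span of the rows of $y_r^1,\dots,y_r^{j-1}$. Call $\omega^j$ *fresh* if $\psi^{\mathsf T}y_r^j\notin V_r$ for all $r$ and all $\psi$ not orthogonal to $\Delta_r$. By injectivity, it fails to be fresh with probability at most

$$Kp^m\,p^{m(k-1)}/R=q^{-mJ}\le1/|\mathcal H| .$$

Write $y_r^j=E_rY_r$, where the columns of $E_r$ form a basis of $\Delta_r$. If $\omega^j$ is fresh, the rows of $Y_r$ are linearly independent modulo $V_r$. Given the earlier draws, the earlier events depend only on the restrictions of the maps $L_{(d,r)}$ to $V_r$. Conditional on these restrictions, the matrices $Y_rL_{(d,r)}$ are independent and uniform. So $X(\omega^j)-X(\omega^0)$ is uniform on $\mathcal H$.

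Each step therefore succeeds with conditional probability at most $2/|\mathcal H|$, which proves (7). By Markov's inequality and a union bound,

$$\nu(a)\le\frac1{\theta|\mathcal H|}\quad\text{for all }a\in\mathcal H,\tag{8}$$

except with probability at most $q^{mJ}(2\theta)^k=p^{-\Omega(b^2)}$.

**Step 6: averaging over the labels of $t^*$.** Fix all $L_t$ and $B_t$ so that (8) holds, and fix all labels of the indices $t\neq t^*$. Write

$$\frac1R\sum_{\omega\in\Sigma}\mu_0(\omega)=\sum_{\xi\in\Xi}U_\xi ,$$

where $U_\xi$ collects the arrays for which $X(\omega)$ is valid and $\xi_{t^*}=\xi$. The variable $U_\xi$ depends only on $\lambda_{t^*}(\xi)$. So these variables are independent, and their means are nonnegative by (5).

Since $d^*\in\Delta_{r^*}$, the coset $X(\omega^0)+\mathcal H$ is invariant under adding $d^*y$ to component $t^*$, for any row vector $y\in\mathbb F_p^k$. Its $\pi^*|\mathcal H|$ valid points are therefore divided equally among the values of $\xi_{t^*}$. With (8), this gives

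$$|U_\xi|\le\frac{\Phi\,\pi^*}{\theta\,|\Xi|}.$$

If $\pi^*=0$, all the $U_\xi$ vanish. Otherwise, Hoeffding's inequality gives

$$\Pr\Big[\sum_\xi U_\xi<-\theta\pi^*\Big]\le\exp\Big(-\frac{\theta^4|\Xi|}{2\Phi^2}\Big)\le\exp\Big(-\frac{q^{1/(2m)}}{2\Phi^2}\Big).$$

Outside this event, the sum of $\mu_0+\theta\pi_\Delta$ over $\Sigma$ is nonnegative, and hence so is the sum of $\mu$. For large $b$, the failure probabilities in Steps 5 and 6 add up to at most $p^{-mKb}$. This proves (6) and part 3. ∎

### A.4 Proof of Lemma 3

Write $\langle\cdot\rangle$ for a uniform average over $\mathcal W$ or $\mathcal W^g$. Note that $\kappa\le1$. Call an outcome *good* if $\langle\mu\rangle\ge-\kappa/4$. By the second hypothesis with $T=\mathcal W$, an outcome is bad with probability at most $4\beta/\kappa\le\kappa/4$.

Put $\mu'=\mu+\kappa/2$ on good outcomes and $\mu'=0$ on bad ones. Then

$$-\mathbb E\langle\mu'\tilde f\rangle\ge\kappa-\kappa/4-\kappa/2=\kappa/4 .$$

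For a matrix $Z$ of the given shape, let $Z_l$ be its row for $l$ and the random outcome. Define the linear functional

$$\Gamma(Z)=-\sum_{l=1}^g\mathbb E\big\langle\mu'(\omega^l)\,Z_l(\omega^1,\dots,\omega^g)\big\rangle .$$

The matrix in the lemma has $\Gamma\ge g\kappa/4$, and its entries are at most 1. It therefore suffices to show that $\Gamma(Z)\le32\beta\ln(1/\beta)/\kappa^2$ for each rank-one matrix $Z$ with entries in $[0,1]$.

Such a matrix is the product of a function of the row and a function $F$ of the column, both with values in $[0,1]$. Let $\vartheta=\langle F\rangle>0$, and let $F_l(\omega)$ be the average of $F$ given $\omega^l=\omega$. Then

$$\Gamma(Z)\le\sum_l\mathbb E\big(-\langle\mu'F_l\rangle\big)_+ .$$

Each term is at most $\vartheta$. Each term is also at most $\beta$, by convexity, because $F_l$ is a convex combination of indicator functions of subsets of $\mathcal W$. Moreover, term $l$ vanishes if $\langle|F_l/\vartheta-1|\rangle\le\kappa/4$, because then $\langle\mu F_l\rangle\ge-\kappa\vartheta/2$ on good outcomes.

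The density $F/\vartheta$ has relative entropy at most $\ln(1/\vartheta)$ with respect to the uniform distribution. This bounds the sum of the relative entropies of its marginals $F_l/\vartheta$. By Pinsker's inequality, at most $32\ln(1/\vartheta)/\kappa^2$ terms are nonzero. Finally, $\min(\beta,\vartheta)\ln(1/\vartheta)\le\beta\ln(1/\beta)$, since $\beta\le1/16$. ∎

### A.5 Proof of Theorem 3

Choose $K$ with $(K+3)\delta\ge25$, and choose $p$ as in Section 3.2. Let $b$ be the largest integer for which $N=p^b$ satisfies $N^{K+3}\le1/\epsilon$. Then

$$1/\epsilon=\Theta(N^{K+3}),\qquad n\ge N^{25},\qquad\epsilon^{-5+\delta}=O(N^{5K-10}).\tag{9}$$

Take the unit and the set $\mathcal W$ from Theorem 1. By Lemma 2, Theorem 2 applies and supplies $A$, $\gamma_0$ and $(f,\mu)$. Put $\gamma=\gamma_0/(2K+6)$ and $\rho=\epsilon^{-\gamma}$. For small $\epsilon$ we have $1/(2\rho)\ge N^{-\gamma_0}$.

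Hang a path of ties from the root, and attach $g=\Omega(n/N^2)$ units to distinct buses of this path. Choose its length so that the network has exactly $n$ buses besides the root. The root and the path inject nothing.

The top of each unit has voltage 1 and flow 0, so the units can be set independently. Each $(\omega^1,\dots,\omega^g)\in\mathcal W^g$ thus gives a feasible setting, which we call a *test setting*.

For each outcome $f$ and each $l\in[g]$, place the costs from part 2 of Theorem 1 on unit $l$, and zero costs elsewhere. Call these vectors *test costs*. Every test cost satisfies $\mathrm{OPT}_\epsilon(c)\ge1$, and $c\cdot x\le A$ on all test settings.

**Claim.** Let $\mathcal Q$ be an affine image of a polyhedron with $\sigma$ inequalities. Suppose that $\mathcal Q$ contains all test settings, and that $c\cdot x\ge N^{-\gamma_0}$ on $\mathcal Q$ for all test costs. Then $\sigma\ge nN^{5K-8}$.

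To prove this, apply Farkas' lemma. On the polyhedron, each function $c\cdot x-N^{-\gamma_0}$ is a nonnegative combination of the $\sigma$ slacks and the constant 1. Evaluating at preimages of the test settings shows that the matrix with entries $f(\omega^l)-N^{-\gamma_0}$ has nonnegative rank at most $\sigma+1$.

Now apply Lemma 3 with $\tilde f=(f-N^{-\gamma_0})/A$, $\kappa=1/(AN)$ and $\beta=N/|\mathcal W|$. For large $N$ we have $\beta\le\kappa^2/16$, and so

$$\sigma+1=\Omega\Big(\frac n{N^2}\cdot\frac1{N^3}\cdot\frac{N^{5K-1}}{N\log N}\Big)=\Omega\Big(\frac{nN^{5K-7}}{\log N}\Big).$$

The claim follows.

**Parts 1 and 2.** An $(\epsilon,\rho)$-accurate LP relaxation satisfies the hypotheses of the claim, so part 1 follows from (9). For a pure dynamic program with $\sigma$ minimum operations, Lemma 1 and the claim give $2\sigma+n\ge nN^{5K-8}$. This proves part 2.

**Part 3.** Introducing variables for partial norms, rewrite the relaxation using equations and $\sigma'\le\sigma$ constraints of the form $a_j(y)\in\mathcal L$. Here each $a_j$ is affine and

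$$\mathcal L=\big\{u\in\mathbb R^3:\ u_3\ge(u_1^2+u_2^2)^{1/2}\big\}.$$

Let $x(y)$ be the affine map onto the relaxation. Choose a feasible preimage of each test setting, and let $\mathcal P$ be the convex hull of these points.

For each $j$, choose $y_j\in\mathcal P$ such that $a_j(y_j)$ is the centroid of $a_j(\mathcal P)$. A compact convex set of dimension at most three with centroid $o$ contains $o-(u-o)/3$ whenever it contains $u$ (the Minkowski–Radon theorem). Hence $4a_j(y_j)-a_j(y)\in\mathcal L$ for $y\in\mathcal P$. The average $\bar y$ of the $y_j$ therefore satisfies

$$4\sigma'a_j(\bar y)-a_j(y)\in\mathcal L\qquad\text{for all $j$ and all }y\in\mathcal P.\tag{10}$$

Put $t=1/(2A\rho)$ and $\mathcal P'=(1-t)\mathcal P+t\bar y$. We replace the $j$th cone by a polyhedral subcone that contains $a_j(\mathcal P')$.

If $a_j(\bar y)$ is on the boundary of $\mathcal L$, then (10) confines $a_j(\mathcal P)$ to a ray of $\mathcal L$. We use that ray.

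Otherwise, apply a linear automorphism of $\mathcal L$ that takes $a_j(\bar y)$ to $(0,0,1)$. By (10), all points of $a_j(\mathcal P)$ now have height at most $4\sigma'$. So all points of $a_j(\mathcal P')$ satisfy

$$(u_1^2+u_2^2)^{1/2}\le\Big(1-\frac t{4\sigma'}\Big)u_3 .$$

They lie in the cone over a regular $2^h$-gon inscribed in the unit circle, for some $h=O(\log(\sigma'/t))$. This cone is a projection of a polyhedron with $O(h)$ inequalities [4].

We obtain a subset of the conic feasible region that contains $\mathcal P'$ and is a projection of a polyhedron with $O(\sigma\log(\sigma/t))$ inequalities. Map it by

$$y\mapsto\frac{x(y)-t\,x(\bar y)}{1-t}.$$

The image contains every test setting. On the image, every test cost is at least $(1/\rho-tA)/(1-t)\ge1/(2\rho)\ge N^{-\gamma_0}$.

The claim now gives $\sigma\log(\sigma/t)=\Omega(nN^{5K-8})$. Since $\log(1/t)=O(\log N)$, we conclude that $\sigma\log\sigma=\Omega(nN^{5K-8}/\log N)$. Part 3 follows from (9). ∎
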